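# How Many Layers Does a Bandit Transformer Need? A Regret Hierarchy for Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Chen, Ozdaglar and Zhang (2025) post-train a single-layer linear attention model on low-regret trajectories. With full information, they identify the result as Follow-the-Regularized-Leader. With bandit feedback, they feed the model raw rewards and report sublinear regret beyond the training horizon, but identify no algorithm. We ask what this architecture can achieve in stochastic bandits under the best possible weights, and how the answer depends on depth. With one layer, the minimax regret is $T^{2/3}$ up to logarithmic factors, whatever the width, number of heads or token embedding. With two layers and $d$ arms, it is $\Theta(\sqrt{dT})$, which is optimal among all algorithms. Horizon generalization obeys a different law. For two arms, one set of weights with regret $O(\sqrt t)$ at every horizon $t\le T$ requires $\log_3\log^*T+O(1)$ layers, and this many suffice. Here $\log^*$ is the iterated logarithm. In particular, no fixed model of any depth attains the optimal rate at all horizons.

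## 1 Introduction

Transformers are increasingly trained to act as decision-making algorithms: they read an interaction history and return a distribution over actions. Park et al. (2025) propose to train such agents by repeatedly imitating their own lowest-regret trajectories. Their numerical test bed is one layer of linear attention with a fixed query. Under full information, this model can represent Follow-the-Regularized-Leader, and they prove that an idealized version of their training recovers it.

Their multi-armed bandit (MAB) experiment uses the same architecture on the observed rewards, without importance weights. The model is trained at horizon $25$ and tested at horizon $100$. This raises a question that comes before any analysis of training: *which regret guarantees can linear attention represent under bandit feedback, and over what range of horizons?*

We answer it for the single-layer model and for its multi-layer extension.

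| Requirement | Depth | Regret |
|---|---|---|
| One horizon $T$, fixed $d$ | $1$ | $\widetilde\Theta(T^{2/3})$ (Theorem 1) |
| One horizon $T$, any $d\le T$ | $2$ or more | $\Theta(\sqrt{dT})$ (Theorem 2) |
| All horizons $t\le T$, two arms | $\log_3\log^*T+O(1)$, necessary and sufficient | $O(\sqrt t)$ (Theorem 3) |

The lower bounds hold for all weights, so they apply to every training procedure.

**Roadmap.** Section 2 defines the model. Sections 3 and 4 treat one and two layers, and Section 5 treats horizon generalization. The theorems are proved in the appendices.

### 1.1 Related Work

**Transformers as Decision-Making Algorithms.** Lee et al. (2023) relate supervised pretraining to posterior sampling. Lin, Bai and Mei (2024) show that Transformers with ReLU attention can approximate LinUCB and Thompson sampling. Park et al. (2024) and Park and Ozdaglar (2026) analyze single-layer attention trained with regret losses. Mohri et al. (2026) construct low-regret Transformers in a next-token prediction setting. We know of no earlier matching bounds on bandit regret as a function of the depth of linear attention.

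**Reinforcement and Aspiration Rules.** Cesa-Bianchi et al. (2017) show that a softmax of empirical means is suboptimal under monotone learning rates. One layer of linear attention instead applies a softmax to cumulative scores, as in reinforcement models related to Erev and Roth (1998), and lets each pull change the scores of all arms. Our two-layer policy is an aspiration rule in the sense of Gilboa and Schmeidler (1996); see also Tamatsukuri and Takahashi (2019). It also resembles the index policy of Simchi-Levi, Zheng and Zhu (2022), whose bonus is inversely proportional to the pull count.

**Minimax Bandits and Proof Techniques.** Every algorithm has regret $\Omega(\sqrt{dT})$ on some Bernoulli instance when $T\ge d$ (Auer et al., 2002). This rate is attainable (Audibert and Bubeck, 2009), even at all horizons at once (Degenne and Perchet, 2016). Our one-layer upper bound uses a discrete version of Rubin's urn embedding (Davis, 1990). The matching lower bound uses a discrete form of volume expansion, which Cheung and Piliouras (2019) study for learning in games. Bounding a network through the degree of a polynomial goes back to Minsky and Papert (1969).

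## 2 Preliminaries

### 2.1 Environment and Performance Metric

There are $d\ge2$ arms. Arm $a$ gives independent rewards from a fixed distribution on $[0,1]$, with mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. After $t$ rounds, $N_a(t)$ is its number of pulls, $S_a(t)$ its total reward, and $\pi_t$ the distribution of the next action. The regret is
$$\mathrm{Regret}(t)=\sum_a\Delta_a\,\mathbb E N_a(t).$$

We draw the successive rewards of each arm in advance and call this sequence its *tape*. The centered sum of the first $j$ entries of tape $a$ is $\xi_a(j)$.

We use two standard facts. Centered partial sums $\xi$ of independent $[0,1]$ variables, and their negatives, satisfy Hoeffding's maximal inequalities
$$\mathbb P\Big(\max_{j\le n}\xi(j)\ge x\Big)\le e^{-2x^2/n},\qquad \mathbb P\big(\exists j:\xi(j)\ge x+\varepsilon j\big)\le e^{-8\varepsilon x}.\tag{1}$$
By data processing,
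$$\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{2}$$

### 2.2 Linear Attention

Each past action–reward pair is embedded as a token $x_\tau$ by an arbitrary fixed map. There is also a fixed query token $x_0$. A layer updates all tokens simultaneously by
$$x_i\leftarrow x_i+\sum_h\sum_{\tau=1}^tV_h(x_\tau)\,\langle K_h(x_\tau),Q_h(x_i)\rangle,\qquad 0\le i\le t,$$
where $V_h,K_h,Q_h$ are affine. After $L$ layers, an affine function of $x_0$ gives logits $z\in\mathbb R^d$, and $\pi_t=\mathrm{Softmax}(z)$.

The width, number of heads and size of the weights are unrestricted. There is no mask, positional encoding or normalization. The MAB model of Park et al. (2025) is a case of $L=1$, with one head and tokens $r\,e_a$.

**Lemma 1.** *For binary rewards, the logits of a depth-$L$ model are polynomials of degree at most $(3^L-1)/2$ in $(N_a,S_a)_a$. Conversely, given polynomials $P_a$ of degree at most $D$, some model of depth $1+\lceil\log_3D\rceil$ has logits $t^kP_a$ for an integer $k\ge0$.*

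*Proof.* Tokens with the same action and reward remain equal. If their coordinates have degree at most $D'$ in the counts, one layer gives degree at most $3D'+1$. The initial degree is zero.

For the converse, use tokens $(1,e_a,re_a)$ with spare coordinates. The first layer writes all counts and totals into every token. Suppose every token holds $t^k$ times each monomial of degree at most $D'$. A head whose value, key and query read three of these coordinates writes $t^{3k+1}$ times the product of the three monomials. This yields every monomial of degree at most $3D'$. ∎

## 3 One Layer: The Rate of Explore-Then-Commit

**Theorem 1.** *For each $d\ge2$ there is $c_d>0$ such that, for all sufficiently large $T$, every one-layer model satisfies*
$$\mathrm{Regret}(T)\ge c_d\,T^{2/3}/(\log T)^{1/3}$$
*on some Bernoulli instance. Conversely, for $T\ge d$, the policy $\pi_t=\mathrm{Softmax}(\eta S_1,\dots,\eta S_d)$ with $\eta=(d/T)^{2/3}(\log T)^{-1/3}$ has regret $O\big((d\log T)^{1/3}T^{2/3}\big)$ on every instance.*

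The second policy uses the weights that implement Hedge under full information, applied to the raw tokens $re_a$. With the right step size, these weights are therefore nearly the best that one layer offers in MABs.

The lower bound comes from an instability. To exploit a good arm for a long time, the model cannot let that arm's pulls appreciably reduce its lead. The resulting positive feedback ends a close contest between two arms too early. The main difficulty is that other arms might stabilize the contest. We exclude this by comparing the process with a time-reversed one. The proof is in Appendix A.

## 4 Two Layers: The Minimax Rate

Let $S=\sum_aS_a$, and consider the logits
$$z_a=\Lambda\,\big(tS_a-N_a(S+\beta)\big).\tag{3}$$
Two layers compute (3) from tokens $(1,e_a,re_a)$ with $O(d)$ spare coordinates. The first writes $t$ and $S$ into the query. The second has two heads, which sum $t\,r_\tau e_{a_\tau}$ and $-(S+\beta)e_{a_\tau}$.

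**Theorem 2.** *Let $T\ge d$, $\beta=6\sqrt{dT}$ and $\Lambda=\log(dT^2)$. The model (3) has $\mathrm{Regret}(T)\le8\sqrt{dT}$ on every instance.*

The first layer in effect computes an aspiration level $(S+\beta)/t$. The second favors the arm with the smallest total shortfall from that level. Theorem 1 allows the same tokens, so the improvement is due to depth. The proof is in Appendix B.

## 5 Horizon Generalization: An Iterated-Logarithm Law

The weights in Theorem 2 are tuned to one horizon. Let $L(T,C)$ be the smallest depth of a two-armed model with
$$\mathrm{Regret}(t)\le C\sqrt t\qquad\text{for all }t\le T\tag{4}$$
on all Bernoulli instances with means in $[1/4,3/4]$. The weights may depend on $T$ and $C$. Let $\log^*T$ be the number of logarithms needed to bring $T$ down to at most $1$.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every $C\ge C_0$,*
$$L(T,C)=\log_3\log^*T+O_C(1).$$
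*More precisely, the smallest degree of polynomial logits satisfying (4) is $\Theta_C(\log^*T)$. In particular, no fixed model has worst-case regret $O(\sqrt t)$ for all $t$.*

### 5.1 Why Depth Must Grow

In a close contest, counts are of order $t$ and centered rewards are of order $\sqrt t$. At most scales, a polynomial in these quantities is dominated by a part that is either even or odd in the centered rewards. An even part favors the same arm when the better and worse arms trade places. An odd part cannot return to a neglected arm for both signs of the evidence. Either way there is a trap.

A trap in which one count is $H$ times the other can be entered with probability $e^{-\mathrm{poly}(H)}$. It becomes costly if it lasts for a further factor $e^{\mathrm{poly}(H)}$ in time. A polynomial of degree $D$ can interrupt only $O(D)$ such ranges, which gives a tower of height $O(D)$. Appendix D makes this precise.

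### 5.2 A Policy with Few Gates

Let $k_1$ be a large absolute integer, set $k_{i+1}=\lceil\exp(k_i^{1/5})\rceil$, and stop at the first $k_I\ge T$. Then $I=O(\log^*T)$. Put $W=S_1N_2-S_2N_1$. Arm 1 *leads* if $W>0$, and arm 2 leads if $W<0$. After an arbitrary first pull, use the following rule.

1. On a *gate* $N_1=k_iN_2$, pull arm 1 exactly when $W>t$.
2. On a gate $N_2=k_iN_1$, pull arm 2 exactly when $W<-t$.
3. Elsewhere, pull the leader if $W^2>t^3$, the other arm if $0<W^2\le t^3$, and a least-pulled arm if $W=0$.

The third rule is odd in $W$, so it has the second kind of trap. The gates limit how long that trap lasts. Appendix C shows that this policy has degree $O(I)$ and satisfies (4).

## 6 Conclusion, Limitations, and Future Directions

One layer of linear attention represents an optimal algorithm under full information but loses a polynomial factor under bandit feedback. A second layer removes the loss. Keeping the optimal rate over all horizons requires unbounded depth, although the required depth grows extremely slowly.

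These results concern representation in exact arithmetic. They do not show that training finds the constructed weights, and they do not conflict with experiments at horizon $100$. Theorem 1 leaves a logarithmic gap and does not determine the dependence on $d$. Theorem 3 is proved only for two arms, and its constant $C_0$ is very large. Softmax attention, positional encodings and data-dependent query tokens are outside the scope of the lower bounds.

## Appendix A. Omitted Proof of Theorem 1

### A.1 Upper Bound

Let arm 1 be optimal, with $\mu_1>0$. Put $x=6\sqrt{\eta\log T}$. We may assume $x\le1/8$, since otherwise the bound is trivial. Then $\eta\le x$. Define
$$Y_a=e^{-\eta S_a},\quad Z_t=\sum_ae^{\eta S_a(t)},\quad u_t=\sum_{s<t}Z_s^{-1},\quad\lambda_a=\mathbb E[1-e^{-\eta r_a}],$$
where $r_a$ is a reward of arm $a$. Note that $(1-\eta/2)\eta\mu_a\le\lambda_a\le\eta\mu_a$.

Since $\pi_t(a)Y_a(t)=1/Z_t$, the process $M_a(t)=Y_a(t)-1+\lambda_au_t$ is a martingale. Its increments have absolute value at most $\eta$ and conditional variance at most $\eta\lambda_a/Z_t$. Stop when $\eta\mu_1u_t$ first exceeds $2$, so that the total conditional variance is at most $3\eta$. Freedman's (1975) inequality gives
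$$\mathbb P(\max|M_a|\ge x)\le2\exp\Big(-\frac{x^2}{6\eta+2\eta x/3}\Big).$$
Hence, with probability at least $1-1/T$, all the stopped martingales stay within $x$ of zero.

On this event, $Y_1>0$ gives $\lambda_1u_t\le1+x$. So $\eta\mu_1u_t\le1+2x<2$, and stopping never occurs. If $\Delta_a\ge6x$, then at all times
$$Y_a\ge1-\frac{\mu_a}{\mu_1}(1+2x)-x\ge\frac{\Delta_a}{2\mu_1}.$$
Thus $\sum_{t<T}\pi_t(a)\le2\mu_1u_T/\Delta_a\le4/(\eta\Delta_a)$. The regret is at most $6xT+4d/\eta+1$, which has the stated order. ∎

### A.2 Lower Bound

Let $\rho$ be the larger of $\sqrt T$ and the worst Bernoulli regret. We may assume $\rho\le T^{2/3}$. Implied constants may depend on $d$, and $T$ is large.

The logits have the form $z(t)=z(0)+\sum_{\tau\le t}\phi(a_\tau,r_\tau)$. For $r\in\{0,1\}$, set
$$g_{ab}(r)=\phi_a(a,r)-\phi_b(a,r),\qquad\omega=\max_{a,b,r}|g_{ab}(r)|.$$
One round changes any logit difference by at most $2\omega$.

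**Step 1. The scale of the weights.** Let arm $a$ have mean $1$ and the others mean $0$. At some time $t\le4\rho$, we have $\pi_t(a)>3/4$ with positive probability. Hence $z_a(0)-z_b(0)\ge\log3-8\omega\rho$ for all $a\ne b$. Exchanging $a$ and $b$ gives
$$\omega\ge1/(8\rho),\qquad|z_a(0)-z_b(0)|\le8\omega\rho.$$

**Step 2. A pull barely reduces the pulled arm's lead.** Put $\varepsilon=\sqrt{\rho/T}$. Give arm $a$ mean $\mu\in\{\varepsilon,1\}$ and the others mean $0$. By Markov's inequality and (1), the following hold together with positive probability:

- the other arms receive $O(\varepsilon T)$ pulls;
- $\max_{j\le T}|\xi_a(j)|=O(\sqrt T)$;
- $\pi_t(a)\ge1/2$ at some time $t\ge T/2$.

At that time $N_a\ge T/4$, and
$$0\le z_a-z_b\le N_a\big(\mu g_{ab}(1)+(1-\mu)g_{ab}(0)\big)+O(\omega\varepsilon T).$$
The two choices of $\mu$ give $g_{ab}(r)\ge-\delta\omega$ for all $a,b,r$, where $\delta=O(T^{-1/6})$.

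In particular, there are arms $c\ne b$ and a reward $r_0$ with $g_{cb}(r_0)=\omega$. Put $\Delta=100\rho/T$. Until Step 5, use the instance with $\mu_c=1/2$, $\mu_b=1/2+\Delta$ and all other means zero.

Write $X=z_c-z_b$ and $\pi_{\rm o}=1-\pi(b)-\pi(c)$. A round is *exceptional* if it pulls $c$ when $X<-\omega/100$, pulls $b$ when $X>\omega/100$, or pulls any other arm. Let $J$ count these rounds. Note that $\mathbb E\sum_t\pi_{\rm o}\le2\rho$.

**Step 3. Time reversal gives $\mathbb EJ=O(\rho\log T)$.** If $\omega>T^{1/12}$, an exceptional pull of $b$ or $c$ has probability at most $e^{-\omega/100}$ per round, and the bound follows. Assume $\omega\le T^{1/12}$.

Fix a final vector of success and failure counts. From it, run a backward chain on $\mathbb Z^{2d}$: choose an arm using the policy at the current vector, draw its reward, and subtract that observation. The logits are affine, so this is defined everywhere. The chain retraces a given forward history with probability $\prod_t\pi_t(a_t)\mathbb P(r_t\mid a_t)$. These probabilities sum to at most one over the histories ending at the fixed vector. Summing over final vectors gives
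$$\mathbb E\prod_{t=1}^T\frac{\pi_t(a_t)}{\pi_{t-1}(a_t)}\le(T+1)^{2d}.\tag{5}$$

If arm $a$ is drawn from $\pi$ and pays $r$, the logarithm of the corresponding factor is
$$-\log\sum_{a'}\pi(a')e^{-g_{aa'}(r)}\ \ge\ \sum_{a'\ne a}\pi(a')\big(1-e^{-g_{aa'}(r)}\big).$$
Let $\bar\omega=\min(1,\omega)$. Each parenthesis is at least $-2\delta\omega=-o(\bar\omega)$, and the one for $(c,b,r_0)$ is at least $\bar\omega/2$. The conditional mean of the logarithm is therefore at least
$$\bar\omega\Big[\tfrac14\pi(b)\pi(c)-o(1)\big(\pi(b)\pi(c)+\pi_{\rm o}\big)\Big].$$
Jensen's inequality in (5), together with Step 1, gives $\mathbb E\sum_t\pi_t(b)\pi_t(c)=O(\rho\log T)$. This proves the bound, because a round is exceptional with probability at most
$$\pi_{\rm o}+\min(\pi(b),\pi(c))\le2\pi_{\rm o}+2\pi(b)\pi(c).$$

**Step 4. Arm $c$ is rarely sampled.** Let $Y=(X-\omega/100)_+$. An ordinary pull of $b$ starts from $Y=0$ and cannot decrease $Y$. An ordinary pull of $c$ changes $Y$ by at least $g_{cb}(r)-\omega/50$, a quantity with mean at least $\omega/4$. An exceptional round decreases $Y$ by at most $2\omega$. By (1), with probability at least $0.99$,
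$$Y(t)\ge\omega\big(N_c(t)/4-3J-O(\sqrt T)\big)\qquad\text{for all }t\le T.$$
Also $\mathbb E\sum_t(1-\pi_t(b))\le T/100$. So with probability at least $0.9$, some time $t\ge T/2$ has $\pi_t(b)\ge1/2$, and hence $Y(t)=0$. By Step 3 and Markov's inequality, there is an integer $n=O(\rho\log T)$ for which
$$E=\{N_c(\lfloor T/2\rfloor)\le n\}$$
has probability at least $3/4$.

**Step 5. Changing the better arm.** Raise $\mu_c$ to $1/2+2\Delta$. Now $E$ forces at least $T/4$ pulls with gap at least $\Delta$, so its probability is at most $0.04$. The event $E$ depends on tape $c$ only through its first $n$ entries. Pinsker's inequality gives $n\Delta^2=\Omega(1)$, that is, $\rho^3\log T=\Omega(T^2)$. For large $T$ this forces $\rho>\sqrt T$, so $\rho$ is the worst regret. ∎

## Appendix B. Omitted Proof of Theorem 2

Let arm 1 be optimal and put $q=\beta/d\ge6$. For $t\ge1$, define
$$\theta_t=(S(t)+\beta)/t,\qquad Z_a(t)=N_a(t)\theta_t-S_a(t).$$
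Then $\sum_aZ_a=dq$ and $z_a=-\Lambda tZ_a$. Outside an event of probability $1/T$, every pull after the first has $Z_a\le\min_bZ_b+1$. We work outside that event.

**Step 1. The aspiration level stays high.** Fix $\varepsilon>2/(q-1)$, and suppose that
$$-\xi_1(j)-\varepsilon j\le q-3\qquad\text{for all }j\ge0.\tag{6}$$
We show that $\theta_t>\mu_1-2\varepsilon$ for all $t\le T$. Otherwise, take the first failing time $t$, so that $0<\theta_t\le1$. It suffices to show that $Z_a(t)<q$ for every arm, since these numbers sum to $dq$.

If $N_a(t)<q$, this is immediate. Otherwise, let $s$ be the time just before the last pull of $a$. Then $N_a(s)\ge q-1$, $\theta_s>\theta_t$, and
$$Z_a(t)\le Z_a(s)+1-N_a(s)(\theta_s-\theta_t).$$
If $\theta_s\le\mu_1-\varepsilon$, then (6) gives $Z_a(s)\le Z_1(s)+1\le q-2$, so $Z_a(t)<q$. If $\theta_s>\mu_1-\varepsilon$, use $Z_a(s)\le q+1$ to obtain $Z_a(t)\le q+2-(q-1)\varepsilon<q$.

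**Step 2. Integrating the tail.** By (1), condition (6) fails with probability at most $e^{-4\varepsilon q}$. Including the discarded event,
$$\mathbb E(\mu_1-\theta_T)_+\le\frac4{q-1}+\frac1{2q}+\frac1T\le\frac6q+\frac1T.$$
Since $S(T)=T\theta_T-\beta$, the regret is at most $\beta+6T/q+1\le8\sqrt{dT}$. ∎

## Appendix C. Omitted Proof of Theorem 3: Upper Bound

**Step 1. Representing the rule.** Let $\ell$ range over the $2I$ linear forms $N_1-k_iN_2$ and $N_2-k_iN_1$, and put $\Pi=\prod_\ell\ell^2$. Set $g_\ell=2W-2t-1$ for the first family and $g_\ell=2W+2t+1$ for the second. Consider
$$P=\Lambda(2W^2-2t^3-1)(2tW+N_1-N_2)\,\Pi+\sum_\ell g_\ell\,\Pi/\ell^2.$$
For $t\ge1$, at most one form vanishes. On its gate, $P$ has the sign of $g_\ell$. Off the gates, the first term determines the sign for all $t\le T$ once $\Lambda$ is large. The only exception is $W=0$ with $N_1=N_2$, where either action is allowed.

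Thus the rule of Section 5.2 pulls arm 1 when $P>0$ and arm 2 when $P<0$, and $\deg P\le4I+7$. Apply Lemma 1 to a large multiple of $P$. The resulting model has depth $\log_3\log^*T+O(1)$ and follows the rule throughout with probability at least $1-1/T$. This costs at most $1$ in regret, so we analyze the rule itself.

By symmetry, let arm 2 be better by $\Delta>0$. After two rounds, $N_1=N_2=1$. At counts $(m,n)$,
$$W=n\xi_1(m)-m\xi_2(n)-mn\Delta.\tag{7}$$

**Step 2. Crossing a gate requires a false alarm.** Fix $k=k_i$. Once $N_1\le kN_2$, the difference $N_1-kN_2$ can become positive only through a pull on the gate. This requires $W>t$ and leaves $W>0$. The next pull restores $N_1\le kN_2$ unless $W>t^{3/2}$. By (7), that exception implies
$$\frac{n\,\xi_1(kn+1)}{kn+1}-\xi_2(n)>\sqrt{kn}+n\Delta.$$
Call this tape event a *false alarm at $n$*. By (1), the probability of a false alarm at some $n\in[b,2b)$ is at most
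$$2\exp\big(-(k+b\Delta^2)/4\big).\tag{8}$$

**Step 3. Resets.** For $i<I$, write $k=k_i$, $R=k_{i+1}$, $B=\log R$ and $Y=\lceil e^{2B^4}\rceil$. Note that $B=k^{1/5}+o(1)$. Define $n_0=\Delta^{-2}$ and, recursively, $n_i=n_{i-1}R^{-4Y}$.

A *reset at $b$* is the event that, for all $j\in[b,2Rb]$,
$$|\xi_1(j)|\le2B\sqrt j,\qquad5B\sqrt j\le-\xi_2(j)\le10B\sqrt j.$$

**Claim 1.** *If $n_i\ge R^3$, then with probability at least $1-R^{-5}$ there is a reset at an integer $b\ge n_i$ with $2Rb\le n_{i-1}$.*

If $n_i\ge R^3$, call level $i$ *good* when such a reset exists and there is no false alarm at any $n\ge n_i$. If $n_i<R^3$, call it good when there is no false alarm at any $n\ge1$.

In both cases, at most $e^{3B^4}$ of the relevant dyadic intervals lie below $\Delta^{-2}$. Above $\Delta^{-2}$, the bounds (8) sum to $O(e^{-k/4})$. Since $B^4=o(k)$, level $i$ is good with probability at least $1-R^{-4}$, provided $k_1$ is large.

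**Step 4. Downward induction on the levels.** Let $\mathcal H_i$ be the event that
$$N_1\le k_i\max(N_2,n_{i-1})+1\qquad\text{at all times }2\le t\le T.$$
The event $\mathcal H_I$ always holds. We show that $\mathcal H_{i+1}$ and goodness of level $i$ imply $\mathcal H_i$. If $n_i<R^3$, this follows from Step 2, started at counts $(1,1)$.

Otherwise, take the reset at $b$. While $N_2\le b$, the event $\mathcal H_{i+1}$ gives $N_1\le Rb+1$. At any counts with $n\ge b$ and $kn<m\le2Rb$, we have $\Delta\le1/\sqrt n$. The reset and (7) then give
$$0<W\le12Bm\sqrt n\le m^{3/2}.$$
At these counts the rule pulls arm 2 unless it is on a gate. The only such gate state with $m\le Rb+1$ is $(Rb,b)$.

Consequently $N_1\le Rb+1\le n_{i-1}$ until the first time at which $N_2\ge b$ and $N_1\le kN_2$. From then on, Step 2 gives $N_1\le kN_2+1$. This proves $\mathcal H_i$.

Let $\kappa$ be the smallest $k_i$ for which $\mathcal H_i$ holds. Then
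$$\mathbb P(\kappa>k_i)\le\sum_{j\ge i}k_{j+1}^{-4}\le k_{i+1}^{-3},$$
so $\mathbb E\kappa^2\le k_1^2+1$.

**Step 5. The regret.** If $t\le\Delta^{-2}$, the regret is at most $\sqrt t$. Otherwise, let $(m,n)$ be the counts just before the last pull of arm 1 in the first $t$ rounds. We may ignore the first two rounds.

If $n\le\Delta^{-2}$, then $m\Delta\le2\kappa/\Delta\le2\kappa\sqrt t$. If $n>\Delta^{-2}$, then $m\le2\kappa n$. The rule pulls arm 1 only when $W\ge-(m+n)^{3/2}$, so (7) gives
$$m\Delta\le3\kappa(\sqrt t+\xi^*),\qquad\xi^*=\max_{a,\,j\le t}|\xi_a(j)|.$$
Doob's inequality gives $\mathbb E(\xi^*)^2\le2t$. By Cauchy–Schwarz, the regret is $O(\sqrt t)$ with an absolute constant. ∎

*Proof of Claim 1.* Use the $Y$ candidates $b=\lceil n_i/R^2\rceil R^{2+4l}$, $0\le l<Y$. They lie in the required range. For each one put $p=b/R^2\ge R$. The intervals $(p,2Rb]$ are disjoint. Hence the following events, one per candidate, are independent:
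$$|\xi_1(j)-\xi_1(p)|\le B\sqrt j,\quad6B\sqrt j\le\xi_2(p)-\xi_2(j)\le9B\sqrt j\quad\text{for all }j\in[b,2Rb].\tag{9}$$

Lower the mean of entry $j\in(p,2Rb]$ of tape 2 by $8B(\sqrt j-\sqrt{j-1})\le1/4$. Under this law, (1) applied to $O(B)$ dyadic intervals shows that (9) has probability at least $1-O(Be^{-B^2})\ge1/2$. Because $\mu_2\in[1/4,3/4]$, the divergence from the original law is $O(B^2\sum_j1/j)=O(B^3)$. By (2), each event (9) has probability at least $e^{-B^4}$.

Event (9) gives a reset if also $|\xi_1(p)|,|\xi_2(p)|\le\sqrt b=R\sqrt p$. The probability of no reset is thus at most $\exp(-e^{B^4})+4Ye^{-2R^2}\le R^{-5}$. ∎

## Appendix D. Omitted Proof of Theorem 3: Lower Bound

Suppose (4) holds and $P=z_2-z_1$ has degree at most $D\ge1$. We show that $\log^*T=O_C(D)$. Lemma 1 then gives the bound on depth.

Use coordinates $m=N_1$, $n=N_2$, $u=2S_1-m$ and $v=2S_2-n$. An arm has *drift* $\delta$ if its mean is $(1+\delta)/2$. The empirical drifts are $u/m$ and $v/n$. Write $\|F\|$ for the largest absolute coefficient of a polynomial $F$.

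We use an elementary observation.

**(E)** *Let $a_0,\dots,a_r\ge0$, not all zero, and let $\Gamma>1$. There are at most $r$ positive numbers such that, whenever $x>0$ is not within a factor $\Gamma$ of any of them, one term $a_jx^j$ is at least $\Gamma$ times every other term.*

Indeed, take the breakpoints of $\max_ja_jx^j$. A single term is then maximal on $[x/\Gamma,x\Gamma]$, and distinct exponents differ by at least one.

For $\zeta\in\mathbb R_+^2$, let $\mathcal B(\zeta)=[\zeta_1/10,10\zeta_1]\times[\zeta_2/10,10\zeta_2]$.

**Claim 2.** *There is $A=\exp(O(D^7))$ with the following property. Put*
$$H_0=\lceil100\max(A,C)\rceil,\qquad M_i=\lceil e^{H_i^6}\rceil,\qquad H_{i+1}=M_i^2.$$
*For every nonzero polynomial $F$ in three variables, of degree at most $D$ in each, there are $\zeta\in[100,A]^2$ and $0\le i\le D$ such that $|F|\ge\|F\|/4$ on $\mathcal B(\zeta)\times[H_i,M_i]$.*

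Let $M_*=M_D$ and $\Gamma=M_*^{5D}$. We derive a contradiction from $T\ge M_*\Gamma^{12D+6}$. This suffices, since the iterated logarithm of the right side is $O_C(D)$.

**Step 1. A scale with one parity.** Give the monomial $m^an^bu^kv^l$ weight $2a+2b+k+l$, and write $P=\sum_{w=0}^{2D}P_w$ accordingly. Put $a_0=1+|P_0|$ and $a_w=\|P_w\|$ for $w\ge1$.

By (E), there are $s\in\{\Gamma^{3j}:1\le j\le2D+1\}$ and a weight $w$ such that $a_ws^w$ is at least $\Gamma$ times every other such term. Put $N=s^2$. On the *window*
$$m+n\le M_*N,\qquad|u|,|v|\le M_*^2s,$$
a monomial of weight $w'$ has absolute value at most $M_*^{2D}s^{w'}$. There are at most $M_*$ monomials, so on the window
$$|P-P_w|\le a_ws^w/8.\tag{10}$$

Suppose $w=0$. By (10), one fixed arm has probability at least $0.4$ throughout the window. Give it drift $0$ and give the other arm drift $1/s$. By (1), the state stays in the window until time $M_*N$ with probability at least $1/2$. The regret is then at least $0.1M_*s>C\sqrt{M_*N}$, contradicting (4). Hence $w\ge1$.

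For $m,n\ge1$, write
$$P_w=n^{w/2}F(h,x,y),\qquad h=\frac mn,\quad x=\sqrt n\,\frac um,\quad y=\sqrt n\,\frac vn.$$
The monomial above becomes $h^{a+k}x^ky^l$. Thus $\|F\|=a_w$, and
$$F(h,-x,-y)=(-1)^wF(h,x,y).$$
Since $a_ws^w\ge\Gamma$, inequality (10) has the following consequence at states in the window with $m,n\ge N$:
$$|F|\ge\|F\|/4\quad\Longrightarrow\quad|P|\ge M_*\ \text{ and }\ \operatorname{sign}P=\operatorname{sign}F.\tag{11}$$

**Step 2. Neglecting one arm.** Call a round an *error* if $|P|\ge M_*$ and the less likely arm is pulled.

**Claim 3.** *Let $(H,M)=(H_i,M_i)$ with $i\le D$, and let $\{f,j\}=\{1,2\}$. Let $\delta_1,\delta_2,\delta'$ have absolute value at most $H^2/s$. Under drifts $(\delta_1,\delta_2)$, the following hold together with probability at least $e^{-H^5}$.*

- *(a) Arm $f$ receives at least $3HN$ pulls before arm $j$ receives $N$.*
- *(b) For every $k\ge N$, the first $k$ entries of tape $f$ have empirical drift within $10/s$ of $\delta_f$.*
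- *(c) For $2N\le k\le3N$, the first $k$ entries of tape $j$ have empirical drift within $10/s$ of $\delta'$. If $\delta'=\delta_j$, this holds for all $k\ge2N$.*
- *(d) Fewer than $N$ of the first $MN$ rounds are errors.*

In Steps 3 and 4 we choose drifts with $\delta_j-\delta_f\ge1/s$ and show that this event forces
$$N_f(MN)\ge MN/(2A).\tag{12}$$
All states at which we invoke (11) lie in the window, by (b) and (c).

**Step 3. Odd weight.** Apply Claim 2 to $F$ with its variables ordered as $(x,y,h)$, obtaining $\zeta$ and $(H,M)$. The sign of $F$ is constant on the resulting box. By oddness, there is $\sigma\in\{\pm1\}$ such that $F\le-\|F\|/4$ whenever $\sigma(x,y)\in\mathcal B(\zeta)$ and $h\in[H,M]$.

Take $f=1$, $j=2$ and
$$\delta_1=\sigma\zeta_1/s,\qquad\delta_2=\delta_1+1/s,\qquad\delta'=\sigma\zeta_2/s.$$
Consider a time at most $MN$ at which $2N\le n\le3N$. By (a), $h\in[H,M]$. By (b) and (c), $\sigma(x,y)\in\mathcal B(\zeta)$. So (11) makes every pull of arm 2 at such a time an error. By (d), $n$ does not reach $3N$, and (12) follows.

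**Step 4. Even weight.** The polynomial $\widetilde F(h,\omega,x)=F(h,x,\omega x)$ has the same coefficients as $F$, has degree at most $D$ in each variable, and is even in $x$. By Claim 2, it has constant sign and absolute value at least $\|F\|/4$ on a set
$$(h,\omega)\in\mathcal B(\zeta),\qquad H\le|x|\le M.$$
Let $f$ be the arm favored by this sign, and $j$ the other arm. Set
$$\delta_1=2\sigma H/s,\qquad\delta_2=\zeta_2\delta_1,\qquad\delta'=\delta_j,$$
choosing $\sigma\in\{\pm1\}$ so that $f$ is the worse arm.

Once $N_j\ge2N$, and until time $MN$, conditions (a)–(c) give $H\le|x|\le M$ and $y/x\in[\zeta_2/2,2\zeta_2]$. Put $q=N_f/N_j$. Let $q_0=\zeta_1$ if $f=1$, and $q_0=1/\zeta_1$ otherwise. By (11), pulling $j$ during this period is an error whenever $q\in[q_0,10q_0]$.

When $N_j$ first equals $2N$, we have $q\ge3H/2>10q_0$. One pull reduces $q$ by at most a factor of two. To take $q$ below $q_0$, the count $N_j$ would therefore have to grow at least fivefold through errors, contrary to (d). At time $MN$, either $N_j<2N$ or $q\ge q_0\ge1/A$. Both cases give (12).

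**Step 5. The contradiction.** Arm $f$ has gap at least $1/(2s)$. By Claim 3 and (12),
$$\mathrm{Regret}(MN)\ge\frac{e^{-H^5}\sqrt M}{4A}\sqrt{MN}>C\sqrt{MN},$$
because $M\ge e^{H^6}$. This contradicts (4). ∎

*Proof of Claim 2.* Write $F=\sum_{j=0}^DF_j(x_1,x_2)\lambda^j$. Consider two terms of the same $F_j$. The points $\log\zeta$ for which their absolute values come within a factor $2(D+1)^2$ of each other somewhere on $\mathcal B(\zeta)$ lie in a strip of width $O(D)$. There are $O(D^5)$ such strips, so they do not cover a sufficiently large square of side $O(D^6)$.

Choose $\zeta$ with coordinates between $100$ and $\exp(O(D^6))$ and with $\log\zeta$ outside all strips. On $\mathcal B(\zeta)$, each nonzero $F_j$ is within a factor two of its largest term. Hence
$$\|F_j\|/2\le|F_j|\le A\|F_j\|$$
for some $A=\exp(O(D^7))$ that depends only on $D$ and also bounds $\zeta_1,\zeta_2$.

Apply (E) to the numbers $\|F_j\|$ with factor $4DA$. Each of the at most $D$ exceptional points is within this factor of at most one interval $[H_i,M_i]$. One of the $D+1$ intervals therefore avoids them all. For $\lambda$ in it,
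$$|F|\ge\Big(\frac12-\frac{DA}{4DA}\Big)\max_j\|F_j\|\lambda^j\ge\|F\|/4.\qquad∎$$

*Proof of Claim 3.* Put $\gamma=H^2/s$. Define a law $\mathbb Q$ by changing only the first $3N$ entries of tape $j$. Their three blocks of length $N$ receive drifts
$$\delta_f-\gamma,\qquad2\delta'-\delta_f+\gamma,\qquad\delta'.$$
All drifts lie in $[-1/2,1/2]$.

Let $t_0=(3H+1)N$. The event $N_j(t_0)<N$ implies (a), and it depends on tape $j$ only through the first block. Its $\mathbb Q$-probability therefore equals its probability in the stationary instance with drifts $\delta_f$ and $\delta_f-\gamma$. In that instance, (4) gives $\mathbb EN_j(t_0)\le2C\sqrt{t_0}/\gamma\le N/10$. So (a) fails with $\mathbb Q$-probability at most $0.1$.

The second inequality in (1), with $x=5s/2$ and $\varepsilon=5/(2s)$, shows that (b) or (c) fails with probability at most $4e^{-50}$. The expected number of errors is at most $MNe^{-M_*}\le N/10$, so (d) fails with probability at most $0.1$. All four conditions thus hold with $\mathbb Q$-probability at least $1/2$.

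Each changed drift differs from $\delta_j$ by at most $5H^2/s$. Therefore
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le3N\cdot\tfrac43(5H^2/s)^2=100H^4.$$
By (2), the event has probability at least $\frac14e^{-200H^4}\ge e^{-H^5}$. ∎
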